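# Nonconvergence of Stationary Primal Modifications of the Bregman Proximal Point Algorithm in Infinite-Dimensional $L_p$ Spaces, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the projection step can be removed from the inertial hybrid algorithm of Aldosary, Cholamjiak, Ali, and Farid, possibly after inertia is replaced by another rule. We study all schemes that evaluate one fixed Bregman resolvent at an affine combination, with constant coefficients, of finitely many earlier inputs and outputs. Let $X$ be a reflexive space containing the spaces $\ell_p^n$ uniformly for some $p\in(1,\infty)\setminus\{2\}$, such as an infinite-dimensional $L_p$. Let $g$ be any Legendre function satisfying the hypotheses of their theorem. We prove that a scheme which converges weakly to a solution on every solvable monotone problem must be the proximal point iteration, up to a geometrically decaying transient. Every other scheme either fails on a trivial problem or has a nonconstant periodic orbit for an affine monotone operator. In particular, no choice of $g$ permits a constant inertial parameter in $(0,1)$ or a constant relaxation parameter in $(0,2)\setminus\{1\}$. For a nonquadratic $g$ satisfying the same hypotheses on any reflexive space, such orbits occur in a finite power of the space.

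## 1. Introduction

Let $X\neq\{0\}$ be a real reflexive Banach space and let $C\subseteq X$ be nonempty, closed, and convex. Given $G:C^3\to\mathbb R$ and $b:C^2\to\mathbb R$, the generalized mixed variational-like inequality problem (GMVLIP) asks for $u\in C$ with

$$F(u,v):=G(v,u;u)+b(u,v)-b(u,u)\ge0,\qquad\forall v\in C.\tag{1}$$

If $C=X$, $b\equiv0$, and $G(v,u;w)=\langle Aw,v-u\rangle$ with $A:X\to X^*$, then (1) is the equation $Au=0$.

The resolvent of (1) with respect to a Legendre function $g$ sends $u\in X$ to the point $z=\operatorname{res}u\in C$ satisfying

$$F(z,v)+\langle\nabla g(z)-\nabla g(u),v-z\rangle\ge0,\qquad\forall v\in C.\tag{2}$$

For the equation $Au=0$, this means $Az+\nabla g(z)=\nabla g(u)$.

Consider first a solvable monotone problem in a Hilbert space, with $g=\frac12\|\cdot\|^2$. Weak convergence of the proximal point iteration $u_{n+1}=\operatorname{res}u_n$ is classical; see Rockafellar [2]. Its best-known modifications have the form

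$$u_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda)u_n+\lambda\operatorname{res}u_n.\tag{3}$$

Weak convergence for $\theta=0$ and $0<\lambda<2$ is contained in the 1992 paper of Eckstein and Bertsekas [3]. In 2001, Alvarez and Attouch [4] obtained it for $\lambda=1$ and $0\le\theta<1/3$. In 2008, Maingé [5] studied inertia and relaxation together.

The proximal point iteration was carried over to Bregman distances by Eckstein [6] and to Banach spaces by, among others, Kamimura, Kohsaka, and Takahashi [7], who form averages in the dual space. For minimization problems, Mukkamala et al. [8] control primal inertia by backtracking.

In 2021, Aldosary, Cholamjiak, Ali, and Farid [1] proposed the algorithm

$$\left.\begin{aligned}
u_n&=x_n+\theta_n(x_n-x_{n-1}),\\
v_n&=\nabla g^*(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)),\\
w_n&=\nabla g^*(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)),\\
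z_n&=\operatorname{res}w_n,\qquad x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n}x_0.
\end{aligned}\right\}\tag{4}$$

Here $T$ is Bregman relatively nonexpansive, and $C_n,Q_n$ are cut from $C$ by half-spaces. Their strong convergence theorem allows arbitrary $\theta_n\in(0,1)$.

The Hilbert space results suggest an improvement: set $x_{n+1}=z_n$, take the inertia small, and settle for weak convergence. Should this fail, one could still change $g$, add relaxation, or use more of the past. To treat all these possibilities together, we study the *schemes*

$$u_n=\sum_{j=1}^m(a_ju_{n-j}+c_jz_{n-j}),\qquad z_n=\operatorname{res}u_n,\qquad\sum_{j=1}^m(a_j+c_j)=1.\tag{5}$$

The real coefficients do not depend on $n$. The points $u_{-m},\dots,u_{-1}$ are arbitrary, the recurrence is used for $n\ge0$, and $z_n=\operatorname{res}u_n$ for all $n\ge-m$.

We show that none of these changes works on a space containing the $\ell_p^n$ uniformly, where $1<p<\infty$ and $p\ne2$. For every $g$ allowed in [1], the only scheme that can converge on all solvable monotone problems is the proximal point iteration, up to a transient (Theorem 2 and Corollary 2). Even the averaged iteration $u_{n+1}=\frac12(u_n+\operatorname{res}u_n)$ cycles for some affine monotone operator. With a suitable convex term $b$, the cycles persist under small changes of the starting points and coefficients (Theorem 3).

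The closest published negative results we know are of two kinds. Lessard, Recht, and Packard [9] and Goujaud, Taylor, and Dieuleveut [10] found cycles of the Euclidean heavy-ball method for certain parameters. Bolte and Pauwels [11] obtained nonconvergence of mirror descent, and Dragomir et al. [12] ruled out acceleration of Bregman gradient methods, in both cases with specially constructed Legendre functions. In our results both $g$ and the scheme are prescribed.

Several ingredients of the proof are borrowed. Symmetrizing a cycle and treating it frequency by frequency appears in [10]. Our separating matrix plays the role of a stability multiplier in the spirit of Zames and Falb [13]. Identity (10) is a form of the Manley–Rowe relations [14]. The passage to arbitrary $g$ uses a theorem of Odell, Rosenthal, and Schlumprecht [15].

## 2. Preliminaries

We write $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$.

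**Definition 1.** A function $g:X\to\mathbb R$ is *admissible* if it satisfies the hypotheses of [1, Theorem 2]. That is, $g$ is Legendre, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and on bounded sets $g$ is bounded, uniformly Fréchet differentiable, and totally convex. The last condition means that

$$\inf\{D_g(y,x):\|x\|\le R,\ \|y-x\|=s\}>0\qquad(R,s>0).$$

We call $g$ *quadratic* if $\nabla g$ is affine.

If $g$ is admissible, so is $g^{\oplus d}(x^1,\dots,x^d)=\sum_i g(x^i)$ on $X^d$. For $1<p<\infty$, the function $\frac1p\|\cdot\|_p^p$ is admissible on $\ell_p$ and on $\ell_p^d$. Its gradient is $Jx=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$.

**Lemma 1** (see [16, 17]). *If $g$ is admissible, then $\nabla g$ is bounded and uniformly continuous on bounded sets. If $\{x_n\}$ is bounded and $D_g(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*

**Assumption 1.** Problem (1) has a solution, and:

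(i) $G$ and $b$ are continuous, and $G(\cdot,u;w)$ and $b(u,\cdot)$ are convex;

(ii) $G(u,v;w)=-G(v,u;w)$ and $G(v,u;v)\ge G(v,u;u)$;

(iii) $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.

A *monotone problem* will mean one satisfying Assumption 1. Such problems meet the conditions of [1] with monotonicity defect $\alpha\equiv0$. Their bifunction $F$ is continuous and convex in its second argument, with $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$. Hence the following result applies.

**Lemma 2** (see [18]). *For a monotone problem and an admissible $g$, the resolvent is defined and single-valued on $X$. Its fixed points are the solutions of (1), and*

$$D_g(y,\operatorname{res}u)+D_g(\operatorname{res}u,u)\le D_g(y,u)$$

*for every solution $y$ and every $u\in X$.*

**Definition 2.** The space $X$ *contains the $\ell_p^n$ uniformly* if there is $\Lambda$ such that, for every $n$, some linear $U:\ell_p^n\to X$ satisfies $\|y\|_p\le\|Uy\|\le\Lambda\|y\|_p$ for all $y$.

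Every infinite-dimensional $L_p$ space has this property, under any equivalent norm.

**Lemma 3** (Second Stabilization Principle of [15], for $\ell_p^n$). *Given $M,\varepsilon>0$ and $k\in\mathbb N$, there is $n$ with the following property. Every $M$-Lipschitz function on $\ell_p^n$ has oscillation less than $\varepsilon$ on the unit sphere of the span of some block basis of length $k$.*

Such a span is isometric to $\ell_p^k$, so the lemma can be applied successively to finitely many functions. Since real Lipschitz functions extend, it suffices that they be Lipschitz on the unit sphere.

**Definition 3.** Associate with (5) the polynomials

$$P(\zeta)=1-\sum_{j=1}^ma_j\zeta^j,\qquad Q(\zeta)=\sum_{j=1}^mc_j\zeta^j.$$

The scheme is called:

(i) *convergent for $g$* if, for every monotone problem and all starting points, $\{u_n\}$ converges weakly to a solution;

(ii) *regular* if $P$ has no zero in $|\zeta|\le1$, and the only zero of $P-Q$ on $|\zeta|=1$ is a simple zero at $1$;

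(iii) *plain* if $Q(\zeta)=\zeta P(\zeta)$.

For a plain scheme, $e_n=u_n-z_{n-1}$ satisfies $e_n=\sum_{j<m}a_je_{n-j}$. A regular plain scheme is therefore the iteration $u_n=\operatorname{res}u_{n-1}+e_n$, where $e_n\to0$ geometrically.

**Lemma 4.** *A scheme that is not regular is not convergent for any admissible $g$.*

*Proof.* Take $G\equiv0$, $b\equiv0$, and $v\ne0$. Suppose that $P(\zeta)=0$ with $|\zeta|\le1$. For $C=\{0\}$, the sequence $u_n=\operatorname{Re}(\zeta^{-n})v$ is an orbit and does not tend weakly to $0$.

For $C=X$ the resolvent is the identity. A zero $\zeta\ne1$ of $P-Q$ on the unit circle gives the nonconvergent orbit $\operatorname{Re}(\zeta^{-n})v$. A multiple zero at $1$ gives the orbit $nv$. □

For a regular scheme, write $Q/P=\sum_{j\ge1}h_j\zeta^j$. The $h_j$ are real, decay geometrically, and have sum $1$. For a periodic sequence $z=(z_n)_{n\in\mathbb Z}$, put

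$$(Hz)_n=\sum_{j\ge1}h_jz_{n-j},\qquad\mu(\omega)=\sum_{j\ge1}h_je^{-ij\omega}.$$

Then $u=Hz$ satisfies the linear recurrence in (5), and $H$ multiplies the sequence $(e^{i\omega n})_n$ by $\mu(\omega)$. Regularity gives

$$\mu(\omega)\ne1\quad(0<\omega<2\pi),\qquad\mu(\omega)=e^{-i\tau\omega}+O(\omega^2),\qquad\tau:=\sum_jjh_j\ne0.\tag{6}$$

## 3. Existence of Cycles and Resolvent Operator

Fix a regular scheme, and let $V_N=\{\gamma\in\mathbb R^N:\sum_n\gamma_n=0\}$. We identify real $N$-periodic sequences with vectors of $\mathbb R^N$, and a dot denotes the Euclidean inner product.

**Definition 4.** An $N$-periodic sequence $z$ in $X$, where $N\ge2$, is a *positive cycle* for a differentiable function $g$ if the residuals

$$r_n=\nabla g((Hz)_n)-\nabla g(z_n)$$

are all nonzero and satisfy

$$\Big\langle\sum_{n=0}^{N-1}\gamma_nr_n,\sum_{n=0}^{N-1}\gamma_nz_n\Big\rangle>0,\qquad\forall\gamma\in V_N\setminus\{0\}.\tag{7}$$

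Condition (7) persists under small perturbations and forces $z_0,\dots,z_{N-1}$ to be affinely independent.

**Lemma 5.** *If $z_n\in X$ and $r_n\in X^*$ satisfy (7), there is a continuous affine monotone operator $A:X\to X^*$ that has a zero and satisfies $Az_n=r_n$ for all $n$. If $\dim X<\infty$, it can be chosen strongly monotone.*

*Proof.* Let $Y=\{\sum\gamma_nz_n:\gamma\in V_N\}$, and define $L:Y\to X^*$ by $L(\sum\gamma_nz_n)=\sum\gamma_nr_n$. By (7), $\langle Ly,y\rangle>0$ for $y\ne0$. Thus the bilinear form $\langle Ly',y\rangle$ on $Y$ is nondegenerate.

Consequently, there is a bounded linear projection $\Pi$ of $X$ onto $Y$ with $\langle Ly',x-\Pi x\rangle=0$ for all $y'\in Y$ and $x\in X$. Put

$$x^*=r_0\circ(I-\Pi),\qquad Bx=L\Pi x+\langle x^*,x\rangle x^*,\qquad Ax=r_0+B(x-z_0).$$

Then $\langle Bx,x\rangle=\langle L\Pi x,\Pi x\rangle+\langle x^*,x\rangle^2\ge0$. Also $B=L$ on $Y$, so $Az_n=r_n$.

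Choose $y'\in Y$ such that $Ly'$ and $r_0$ agree on $Y$. Then $By'=r_0\circ\Pi$. If $x^*\ne0$, choose $v\in\ker\Pi$ with $\langle x^*,v\rangle=1$; otherwise let $v=0$. In both cases $Bv=x^*$, and hence $A(z_0-y'-v)=0$.

In finite dimension, fix coordinates and add $(I-\Pi)^{\mathsf T}(I-\Pi)$ to $B$. The new map agrees with $L$ on $Y$ and has a positive definite quadratic form. In particular it is invertible, so the new $A$ has a zero. □

For a positive cycle, the equality $Az_n=r_n$ says exactly that $\operatorname{res}(Hz)_n=z_n$. Every positive cycle is therefore an orbit of (5). The next theorem produces such cycles.

**Theorem 1.** *Let the scheme be regular and not plain. Let $\varphi:\mathbb R\to\mathbb R$ be continuous, nondecreasing, and not affine. For a real periodic sequence $\xi$, put $r(\xi)_n=\varphi((H\xi)_n)-\varphi(\xi_n)$. Then there are $N\ge2$ and $N$-periodic sequences $\xi^1,\dots,\xi^d$ such that*

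$$\sum_{i=1}^d(\gamma\cdot r(\xi^i))(\gamma\cdot\xi^i)>0,\qquad\forall\gamma\in V_N\setminus\{0\},\tag{8}$$

*and, for each $n$, some $r(\xi^i)_n$ is nonzero.*

*Proof.* It suffices to obtain (8), since adjoining all cyclic shifts of the family then gives the last assertion. Suppose that (8) is impossible for every $N$.

We will obtain a separating matrix whose eigenvalue at the lowest nonzero frequency is bounded below, and then show that this is incompatible with the separation. There are six steps.

*Step 1. A separating matrix.*

Fix $N$, and consider the convex cone generated by the quadratic forms $\gamma\mapsto(\gamma\cdot r(\xi))(\gamma\cdot\xi)$ on $V_N$. It contains no positive definite form. Otherwise we could make the weights rational, clear denominators, and repeat sequences to obtain (8).

Separate this cone from the open cone of positive definite forms. This gives a nonzero symmetric positive semidefinite matrix $K$ with $K\mathbf1=0$ and

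$$r(\xi)\cdot K\xi\le0,\qquad\forall\xi\in\mathbb R^N.\tag{9}$$

Since $r$ commutes with cyclic shifts, we may average over them and assume that $K$ is circulant. Normalize its operator norm to be $1$, and let $\nu_k$ be its eigenvalue at frequency $2\pi k/N$. Then

$$\nu_0=0,\qquad\nu_{-k}=\nu_k\ge0,\qquad\max_{1\le k\le N/2}\nu_k=1.$$

Because $H\mathbf1=\mathbf1$ and $K\mathbf1=0$, applying (9) to $\xi+s\mathbf1$ shows that it also holds for every translate of $\varphi$. It therefore holds for every convolution of $\varphi$ with a nonnegative smooth compactly supported mollifier. Some such convolution is not affine, since a pointwise limit of affine functions is affine.

We may thus assume in (9) that $\varphi$ is smooth and nondecreasing, with $\kappa:=\varphi''(0)/4\ne0$. This replacement, and all constants below, are independent of $N$.

*Step 2. An inequality for three frequencies.*

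On the torus $(\mathbb R/2\pi\mathbb Z)^2$, let $\mathbb E$ denote the mean, and put $\chi_1=e^{is}$, $\chi_2=e^{it}$, $\chi_3=e^{i(s+t)}$. For $w\in\mathbb C^3$, define

$$f_w=\operatorname{Re}\sum_{j=1}^3w_j\chi_j,\qquad\Phi_j(w)=\mathbb E[\varphi(f_w)\overline{\chi_j}],\qquad I_j(w)=\operatorname{Im}(\overline{w_j}\Phi_j(w)).$$

The functions $\varphi(f_w)\partial_sf_w$ and $\varphi(f_w)\partial_tf_w$ are derivatives of a periodic function, so they have mean zero. Hence

$$I_1=I_2=-I_3.\tag{10}$$

The $\Phi_j$ are smooth in the real sense. Translating the torus gives

$$\Phi_j(e^{it_1}w_1,e^{it_2}w_2,e^{it_3}w_3)=e^{it_j}\Phi_j(w)\qquad\text{if }t_3=t_1+t_2.\tag{11}$$

Taylor's formula gives

$$\Phi_3(w)=\tfrac12\varphi'(0)w_3+\kappa w_1w_2+O(|w|^3).\tag{12}$$

Let $k_1,k_2\ge1$ and $k_3=k_1+k_2\le N/2$. Write $\omega_j=2\pi k_j/N$ and $\mu w=(\mu(\omega_j)w_j)_j$. For $\xi_n=f_w(s+n\omega_1,t+n\omega_2)$, the operators $H$ and $K$ multiply $w_j$ by $\mu(\omega_j)$ and $\nu_{k_j}$, respectively. Averaging (9) over $(s,t)$ yields

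$$\sum_{j=1}^3\nu_{k_j}S_j\le0,\qquad S_j:=\operatorname{Re}\big(\overline{w_j}[\Phi_j(\mu w)-\Phi_j(w)]\big).\tag{13}$$

*Step 3. The eigenvalues at low frequencies are controlled by $\nu_1$.*

Take $w=(\varepsilon,\varepsilon,-i\varepsilon\operatorname{sgn}(\kappa\tau))$. By (12),

$$\beta:=\tau I_3(w)=|\kappa\tau|\varepsilon^3+O(\varepsilon^4).$$

Fix $\varepsilon>0$ so that $\beta>0$. By (6) and (11), $\Phi_j(\mu w)=e^{-i\tau\omega_j}\Phi_j(w)+O(\omega_3^2)$. Together with (10), this gives

$$S_1=-\beta\omega_1+O(\omega_3^2),\qquad S_2=-\beta\omega_2+O(\omega_3^2),\qquad S_3=\beta\omega_3+O(\omega_3^2).$$

Since $\omega_1+\omega_2=\omega_3$, inequality (13) provides $\omega_*\in(0,\pi)$ and $M_1>0$ such that

$$\nu_{k_3}\le(1+M_1\omega_3)\max\{\nu_{k_1},\nu_{k_2}\}\qquad\text{if }\omega_3\le\omega_*.$$

Every integer $k\ge2$ is a sum of two positive integers not exceeding $2k/3$. Induction on $k$ now gives

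$$\nu_k\le e^{3M_1\omega}\nu_1\qquad\text{if }0<\omega=2\pi k/N\le\omega_*.\tag{14}$$

*Step 4. There is $M_0$ such that $\nu_1\ge1/M_0$ for all large $N$.*

By (6) and uniform continuity, there are $\delta>0$ and $\omega_0\in(0,\omega_*)$ such that

$$|\mu(\omega_1)\mu(\omega_3-\omega_1)-1|\ge\delta\qquad(0\le\omega_1\le\omega_0,\ \omega_*\le\omega_3\le\pi).$$

For $N\ge4\pi/\omega_0$, fix $k_1$ with $\omega_1\in[\omega_0/2,\omega_0]$. Given $k_3$ with $\omega_3\in(\omega_*,\pi]$, let $k_2=k_3-k_1$. Take $w=(\varepsilon,\varepsilon,\varepsilon^3\sigma)$, where $|\sigma|=1$ and $\sigma$ has the same argument as $\kappa(\mu(\omega_1)\mu(\omega_2)-1)$.

Since $\mu$ is bounded, (12) gives

$$S_3\ge|\kappa|\delta\varepsilon^5-O(\varepsilon^6),$$

uniformly in the frequencies. For a fixed small $\varepsilon$, the number $S_3$ is therefore bounded below by a positive constant, while $S_1$ and $S_2$ are bounded. By (13), for some $M_2\ge1$,

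$$\nu_{k_3}\le M_2\max\{\nu_{k_1},\nu_{k_3-k_1}\}.$$

At most $\lceil2\pi/\omega_0\rceil$ applications bring any frequency in $(\omega_*,\pi]$ into the range of (14). Hence $1=\max_k\nu_k\le M_0\nu_1$.

*Step 5. There is a periodic sequence $\eta$ for which $r(\eta)$ has nonzero mean.*

Suppose not. Let $\omega_1,\omega_2$ be any rational multiples of $2\pi$, and let $\omega_3=\omega_1+\omega_2$. Using $\eta_n=c+\varepsilon f_w(s+n\omega_1,t+n\omega_2)$ and averaging over $(s,t)$, we get

$$\mathbb E\,\varphi(c+\varepsilon f_{\mu w})=\mathbb E\,\varphi(c+\varepsilon f_w)\qquad(c,\varepsilon\in\mathbb R,\ w\in\mathbb C^3).$$

Neither $\varphi''$ nor $\varphi'''$ vanishes identically, because $\varphi$ is not affine and a polynomial of degree two is not monotone. Differentiating twice and three times at $\varepsilon=0$, for suitable values of $c$, shows that

$$\mathbb Ef_w^2=\tfrac12\sum_j|w_j|^2\qquad\text{and}\qquad\mathbb Ef_w^3=\tfrac32\operatorname{Re}(w_1w_2\overline{w_3})$$

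are unchanged when $w$ is replaced by $\mu w$.

By continuity, $|\mu|\equiv1$ and $\mu(\omega_1+\omega_2)=\mu(\omega_1)\mu(\omega_2)$ for all real frequencies. Thus $\mu(\omega)=e^{-ik\omega}$ for an integer $k$. The series defining $\mu$ forces $k\ge1$, and (6) forces $k=1$. The scheme is then plain, contrary to hypothesis.

*Step 6. The contradiction.*

Let $\eta$ be as in Step 5, with period $N_0$. Write $r(\eta)=\bar r\mathbf1+q$, where $\bar r\ne0$ and $q$ has mean zero. Fix $R\in\mathbb R$ with $\bar rR>0$. Let $N$ be a large multiple of $2N_0$, and let $\chi$ be the $N$-periodic indicator of $\{0,\dots,N/2-1\}$. With products taken termwise, put

$$\xi=\chi\eta-R(\mathbf1-\chi).$$

In this step, the constants in $O(\cdot)$ may depend on $R$.

For each $j$, at most $2j$ indices $n$ in a period satisfy $\chi_{n-j}\ne\chi_n$. Hence

$$\|H\xi-\chi H\eta+R(\mathbf1-\chi)\|_1\le2(\|\eta\|_\infty+|R|)\sum_jj|h_j|.$$

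As $\varphi$ is Lipschitz on bounded sets, $r(\xi)=\chi r(\eta)+\rho$ with $\|\rho\|_2\le\|\rho\|_1=O(1)$. Also $K\xi=K(\chi\eta)+RK\chi$. Inequality (9) becomes

$$0\ge\bar rR\,\chi\cdot K\chi+R(\chi q)\cdot K\chi+(\chi r(\eta))\cdot K(\chi\eta)+\rho\cdot K\xi.\tag{15}$$

For the first term, Step 4 gives

$$\chi\cdot K\chi\ge\frac{\nu_1}{N}\Big|\sum_{n=0}^{N/2-1}e^{-2\pi in/N}\Big|^2=\frac{\nu_1}{N\sin^2(\pi/N)}\ge\frac{N}{\pi^2M_0}.$$

For the second, the sequence $\chi q$ has sum zero and partial sums bounded by $N_0\|q\|_\infty$. Thus $\chi q=(I-S)y$, where $S$ is the cyclic shift and $\|y\|_2=O(\sqrt N)$. Since $K$ commutes with $S$ and $\|(I-S^{\mathsf T})\chi\|_2=\sqrt2$,

$$(\chi q)\cdot K\chi=y\cdot K(I-S^{\mathsf T})\chi=O(\sqrt N).$$

The third term is at least $-N\|r(\eta)\|_\infty\|\eta\|_\infty$, and the fourth is $O(\sqrt N)$.

Divide (15) by $N$ and let $N\to\infty$. We obtain

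$$\bar rR\le\pi^2M_0\|r(\eta)\|_\infty\|\eta\|_\infty.$$

The right side does not depend on $R$, so this is false for large $|R|$. □

## 4. Main Result

**Theorem 2.** *Let the scheme (5) be regular and not plain, and let $g$ be admissible on $X$.*

*(i) If $g$ is not quadratic, then $g^{\oplus d}$ has a positive cycle in $X^d$ for some $d$.*

*(ii) If $X$ contains the $\ell_p^n$ uniformly for some $p\in(1,\infty)\setminus\{2\}$, then $g$ has a positive cycle in $X$ itself.*

*In each case, on the space concerned, there is a continuous affine monotone operator $A$ with a zero for which (5) has a nonconstant periodic orbit. No point $z_n$ of this orbit is a zero of $A$. If $\dim X<\infty$ in (i), then $A$ can be chosen strongly monotone.*

*Proof.* The assertions about $A$ follow from (i), (ii), and Lemma 5. We prove (i) in Step 1 and (ii) in Steps 2 and 3.

*Step 1. Finite powers.*

There are $x,v\in X$ for which $\varphi(s)=\langle\nabla g(x+sv),v\rangle$ is not affine. Otherwise $g$ would be a polynomial of degree at most two on every line. By Lagrange interpolation, each function $(s,t)\mapsto g(x+sv+tv')$ would then be a polynomial. Restricting it to lines through the origin shows that its total degree would be at most two. Differentiating in $t$ at $0$, we would find that $\nabla g$ is affine.

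Apply Theorem 1 to $\varphi$, and put $z_n=(x+\xi_n^iv)_{i=1}^d$. Then $(Hz)_n=(x+(H\xi^i)_nv)_i$. The $i$th component of $r_n$ takes the value $r(\xi^i)_n$ at $v$. Hence $r_n\neq0$, and the left sides of (7) and (8) coincide. This proves (i).

*Step 2. A radial limit of restrictions of $g$.*

Assume the hypothesis of (ii). By (i), applied to $|s|^p/p$ on $\mathbb R$, the function $\frac1p\|\cdot\|_p^p$ has a positive cycle $(y_n)$ in some $\ell_p^d$. Denote its residuals by $\rho_n=J((Hy)_n)-Jy_n$.

The function $g$ is Lipschitz on bounded sets. By Definition 2 and repeated use of Lemma 3, for each $j\ge1$ there is a linear map $U_j:\ell_p^{d+1}\to X$ with $\|y\|_p\le\|U_jy\|\le\Lambda\|y\|_p$ such that $g_j=g\circ U_j$ has oscillation less than $1/j$ on each of the spheres of radius $1/j,2/j,\dots,2$ about the origin.

By Lemma 1, the functions $g_j$ and their gradients are uniformly bounded and equicontinuous on the closed ball of radius $2$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which both converge uniformly. The limit function $g_\infty$ is convex and constant on spheres about the origin. Thus

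$$g_\infty(y)=\psi(\|y\|_p),$$

where $\psi$ is convex and continuously differentiable on $[0,2)$.

For a unit vector $y$, we have $\|U_jy\|\ge1$. Total convexity of $g$ at $0$ therefore gives

$$2\psi(1)-2\psi(0)=\lim_j\,[D_g(U_jy,0)+D_g(-U_jy,0)]>0.$$

By convexity, $\psi'(1)>0$.

*Step 3. Transfer of the cycle.*

Put $z_n^\varepsilon=(\varepsilon y_n,1)$, so that $(Hz^\varepsilon)_n=(\varepsilon(Hy)_n,1)$. For small $\varepsilon>0$, all these points have norm less than $2$. The first $d$ coordinates of $\nabla g_\infty(\varepsilon y,1)$ are

$$\psi'(t)\,t^{1-p}\varepsilon^{p-1}Jy,\qquad t=(1+\varepsilon^p\|y\|_p^p)^{1/p}.$$

Let $r_n^\varepsilon$ be the residuals of $z^\varepsilon$ for $g_\infty$. As $\varepsilon\to0$, the first $d$ coordinates of $\varepsilon^{1-p}r_n^\varepsilon$ tend to $\psi'(1)\rho_n\ne0$. For $\gamma\in V_N$, the last coordinate of $\sum\gamma_nz_n^\varepsilon$ vanishes. Hence

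$$\varepsilon^{-p}\Big\langle\sum\gamma_nr_n^\varepsilon,\sum\gamma_nz_n^\varepsilon\Big\rangle\longrightarrow\psi'(1)\Big\langle\sum\gamma_n\rho_n,\sum\gamma_ny_n\Big\rangle,$$

uniformly on the unit sphere of $V_N$.

For a fixed small $\varepsilon$, the sequence $z^\varepsilon$ is thus a positive cycle for $g_\infty$. By convergence of the gradients, it is also one for some $g_j$. Finally, $\nabla g_j=U_j^*\circ\nabla g\circ U_j$, and $H$ commutes with $U_j$. Therefore $(U_jz_n^\varepsilon)_n$ is a positive cycle for $g$. □

The term $b$ in (1) allows us to make these orbits stable.

**Theorem 3.** *Let $z$ be a positive cycle for an admissible $g$ and a regular scheme, and put $u=Hz$. There is a monotone problem with $C=X$, solved by none of the $z_n$, and there is $\delta>0$ with the following property.*

*Start (5) from points $\tilde u_n$ with $\|\tilde u_n-u_n\|\le\delta$ for $-m\le n<0$. At each step use any coefficients within $\delta$ of $a_j,c_j$. Then $\operatorname{res}\tilde u_n=z_n$ for every $n\ge-m$.*

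*Proof.* Let $s_n$ be a subgradient at $z_n$ of $\sum_{k\ne n}\|\cdot-z_k\|$, the sum being over one period. For small $\varepsilon>0$, condition (7) holds with $r_n-\varepsilon s_n$ in place of $r_n$. Let $A$ be given by Lemma 5 for these data, and put

$$f(v)=\varepsilon\sum_{k=0}^{N-1}\|v-z_k\|,\qquad G(v,u;w)=\langle Aw,v-u\rangle,\qquad b(u,v)=f(v).$$

Problem (1) is now $0\in(A+\partial f)(u)$. If $Ay=0$, then for large $\|x\|$ and all $x^*\in(A+\partial f)(x)$,

$$\langle x^*,x-y\rangle\ge f(x)-f(y)>0.$$

The operator $A+\partial f$ is maximal monotone, and a maximal monotone operator on a reflexive space satisfying this inequality has a zero [19]. Hence Assumption 1 holds.

If $B^*$ denotes the closed unit ball of $X^*$, then

$$r_n+\varepsilon B^*\subseteq(A+\partial f)(z_n)\subseteq r_n+2N\varepsilon B^*.$$

For small $\varepsilon$, the second inclusion shows that no $z_n$ is a solution. The first inclusion and the continuity of $\nabla g$ give $\varrho>0$ such that $\operatorname{res}x=z_n$ whenever $\|x-u_n\|\le\varrho$.

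Put $e_n=\tilde u_n-u_n$. As long as $\|e_k\|\le\varrho$ for all $k<n$, we have

$$\Big\|e_n-\sum_ja_je_{n-j}\Big\|\le M\delta,$$

with $M$ independent of $n$ and $\delta$. The Taylor coefficients of $1/P$ are absolutely summable, so $\|e_n\|\le M'\delta$ for another such constant $M'\ge1$. Choosing $\delta\le\varrho/M'$ closes the induction. □

## 5. Consequences

**Corollary 1.** *Let $X$ be as in Theorem 2(ii), and let $g$ be admissible. Suppose that*

$$0\le\theta<1,\qquad0<\lambda<1+\frac1{1+2\theta},\qquad(\theta,\lambda)\ne(0,1).$$

*Then (3) has a nonconstant periodic orbit for some continuous affine monotone operator with a zero. In particular, this holds for (4) with $T=I$ and any constant $\theta_n=\theta\in(0,1)$, once the projection is replaced by $x_{n+1}=z_n$.*

*Proof.* Put $E(\zeta)=(1+\theta)\zeta-\theta\zeta^2$. Eliminating $x_n$ from (3) gives (5) with

$$P=1-(1-\lambda)E,\qquad Q=\lambda E,\qquad P-Q=(1-\zeta)(1-\theta\zeta).$$

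Since $\operatorname{Im}E(e^{i\omega})=(1+\theta-2\theta\cos\omega)\sin\omega$, the only real values of $E$ on the unit circle are $1$ and $-(1+2\theta)$. Hence $P$ has no zero on the circle for $\lambda$ in the stated interval. As $P\equiv1$ for $\lambda=1$, the argument principle shows that it has none inside either. So the scheme is regular. Comparing the coefficients of $\zeta$ and $\zeta^3$ shows that $Q=\zeta P$ only for $(\theta,\lambda)=(0,1)$.

Take the orbit from Theorem 2 and set $x_{n+1}=(1-\lambda)u_n+\lambda z_n$. This periodic sequence satisfies (3). If it were constant, so would be $u_n$ and $z_n$. For the last assertion, $T=I$ gives $w_n=u_n$ in (4). □

**Corollary 2.** *If $X$ is as in Theorem 2(ii) and $g$ is admissible, every scheme that is convergent for $g$ is regular and plain. For $X=\ell_p$, $p\in(1,\infty)\setminus\{2\}$, and $g=\frac1p\|\cdot\|_p^p$, a scheme is convergent if and only if it is regular and plain.*

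*Proof.* Necessity follows from Lemma 4 and Theorem 2. Sufficiency is the usual Fejér argument, which we include because of the transient.

We have $u_{n+1}=z_n+e_{n+1}$, with $e_n\to0$ geometrically. Fix a solution $y$, and put

$$W(x)=1+D_g(y,x)=1+\tfrac1p\|y\|^p-\langle Jx,y\rangle+(1-\tfrac1p)\|x\|^p.$$

This function dominates a positive multiple of $1+\|x\|^p$. For $\|e\|\le1$, both $\|J(x+e)-Jx\|$ and $|\|x+e\|^p-\|x\|^p|$ are at most a constant times $(1+\|x\|^p)\|e\|^{\min\{1,p-1\}}$. By Lemma 2, there are summable $\varepsilon_n\ge0$ such that, for large $n$,

$$W(u_{n+1})\le(1+\varepsilon_n)W(z_n)\le(1+\varepsilon_n)W(u_n)-D_g(z_n,u_n).$$

Thus $\{u_n\}$ is bounded, $D_g(y,u_n)$ converges, and $D_g(z_n,u_n)\to0$. By Lemma 1, $z_n-u_n\to0$ and $Jz_n-Ju_n\to0$.

Let $\bar y$ be a weak cluster point of $\{u_n\}$. Then $\bar y\in C$. By (2), monotonicity, and weak lower semicontinuity, $F(v,\bar y)\le0$ for all $v\in C$. For $v_t=tv+(1-t)\bar y$, convexity gives $0=F(v_t,v_t)\le tF(v_t,v)$. Dividing by $t$ and letting $t\downarrow0$ shows that $\bar y$ solves (1).

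If $y$ and $y'$ are weak cluster points, then $\langle Ju_n,y-y'\rangle$ converges, since it differs from $D_g(y',u_n)-D_g(y,u_n)$ by a constant. The map $J$ is weakly sequentially continuous on $\ell_p$. Hence $\langle Jy-Jy',y-y'\rangle=0$, and $y=y'$. □

**Corollary 3.** *Let $g$ be admissible, and fix $\lambda\in(0,2)\setminus\{1\}$. The iteration $u_{n+1}=(1-\lambda)u_n+\lambda\operatorname{res}u_n$ is convergent for $g^{\oplus d}$ for every $d$ if and only if $g$ is quadratic.*

*Proof.* The scheme is regular and not plain, so necessity follows from Theorem 2(i). If $g$ is quadratic, then $\sqrt{2D_g(\cdot,0)}$ is an equivalent Hilbert norm, and the same holds for $g^{\oplus d}$. By (2) and monotonicity, the resolvent is firmly nonexpansive in that norm. The Krasnosel'skiĭ–Mann theorem [20, Chapter 5] gives weak convergence. □

Choosing the coefficients after seeing the problem does not avoid the obstruction.

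**Corollary 4.** *Let $p\in(1,\infty)\setminus\{2\}$ and $g=\frac1p\|\cdot\|_p^p$. There is one monotone problem, on a compact convex subset of $\ell_p$, for which every regular scheme that is not plain has an orbit with $\{z_n\}$ not weakly convergent.*

*Proof.* For each such scheme, Theorems 2(i) and 3 give a problem on some $\ell_p^d$ and an open neighborhood of the coefficient vector in $\mathbb R^{2m}$. By the Lindelöf property, applied for each $m$, countably many of these neighborhoods cover all the schemes concerned. Let $(G_i,b_i)$ on $\ell_p^{d_i}$, $i\ge1$, be the corresponding problems.

Restrict the $i$th problem to a closed ball $B_i$ about the origin, of radius $R_i$, that contains its cycle and a solution $y_i$. The point $y_i$ remains a solution, and resolvent values lying in $B_i$ are unchanged. Choose $t_i>0$ with

$$\sum_it_i^p\Big(R_i^p+\max_{B_i^3}|G_i|+\max_{B_i^2}|b_i|\Big)<\infty.$$

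In $\ell_p=(\bigoplus_i\ell_p^{d_i})_p$, let $C=\prod_it_iB_i$, and define

$$G(v,u;w)=\sum_it_i^p\,G_i\Big(\frac{v^i}{t_i},\frac{u^i}{t_i};\frac{w^i}{t_i}\Big),\qquad b(u,v)=\sum_it_i^p\,b_i\Big(\frac{u^i}{t_i},\frac{v^i}{t_i}\Big).$$

The set $C$ is compact, the series converge uniformly, and $(t_iy_i)_i$ is a solution. So Assumption 1 holds.

Testing (2) with points $v$ that differ from $z$ in one block shows that the $i$th block of $\operatorname{res}u$ is $t_i\operatorname{res}_i(u^i/t_i)$. For a scheme in the $i$th neighborhood, start block $i$ at $t_i$ times the starting points of Theorem 3, and start the other blocks at zero. The $i$th block of $z_n$ is then periodic and nonconstant. □

## 6. Numerical Example

Theorem 2 gives no explicit dimension. When the inertia is not too small, the failure can already be checked by hand in the plane.

**Example 1.** Let $g=\frac1p\|\cdot\|_p^p$ on $\mathbb R^2$, and take $\lambda=1$ in (3). Put $s=(1+2\theta)^{p-1}$ and

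$$A=\frac12\begin{pmatrix}s-3&s+1\\-(s+1)&s-3\end{pmatrix}.$$

This operator is strongly monotone when $s>3$, that is, when $\theta>\frac12(3^{1/(p-1)}-1)$. Its only zero is the origin.

Start from $x_{-1}=(-1,-1)$ and $x_0=(1,-1)$. Then $u_0=(1+2\theta,-1)$, and

$$Ju_0=(s,-1)=J(1,1)+A(1,1).$$

Hence $x_1=(1,1)$. Both $J$ and $A$ commute with rotation through a right angle, so the orbit has period four.

Table 1 lists the exact values for $p=4$ and $\theta=1/4$, which lies inside the Hilbert space range $\theta<1/3$ of [4].

**Table 1.** The orbit for $p=4$ and $\theta=1/4$.

| $n$ | $u_n$ | $x_{n+1}$ | $Ax_{n+1}=Ju_n-Jx_{n+1}$ |
|---|---|---|---|
| 0 | $(3/2,-1)$ | $(1,1)$ | $(19/8,-2)$ |
| 1 | $(1,3/2)$ | $(-1,1)$ | $(2,19/8)$ |
| 2 | $(-3/2,1)$ | $(-1,-1)$ | $(-19/8,2)$ |
| 3 | $(-1,-3/2)$ | $(1,-1)$ | $(-2,-19/8)$ |

## 7. Conclusion

On a reflexive space containing the $\ell_p^n$ uniformly for some $p\in(1,\infty)\setminus\{2\}$, the projection in (4) cannot be dropped for any constant $\theta\in(0,1)$ and any admissible $g$, even if only weak convergence is wanted. Primal relaxation and longer memory do not help, since only regular plain schemes can be convergent.

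The classification concerns constant coefficients, one fixed resolvent, and combinations formed in $X$. It does not cover vanishing or adaptive parameters, or combinations formed in $X^*$, and our operators are not claimed to be gradients. We have not determined whether the conclusion of Theorem 2(ii) holds on every space that is not isomorphic to a Hilbert space.
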